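\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\prox}{{\rm prox}}
\newcommand{\dist}{{\rm dist}}

\title{Optimal Complexity for a Class of Minimax Problems with a Given Number of Joint Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonsmooth minimax problems with joint linear constraints, Dai, Wang and Zhang found an $\epsilon$-stationary point in ${\cal O}(\epsilon^{-2}\log\epsilon^{-1})$ iterations, and later work reached ${\cal O}(\epsilon^{-2})$. This paper shows that the exponent is governed by the coupling rank $r$, which is at most the number of constraints. First, we give a deterministic first-order method that takes $o(\epsilon^{-2})$ steps on every instance covered by their theorem, without their boundedness and rank assumptions. Second, if the problem has an optimal solution with a Lagrange multiplier, the same method takes ${\cal O}(\epsilon^{-2+4/(r+3)})$ steps, with a constant independent of the dimensions. Third, we prove that this order is optimal, even among randomized methods, for every $r\ge8$, and optimal up to logarithmic factors for $r=7$.
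\vskip 6 true pt \noindent \textbf{Key words}: minimax optimization, joint linear constraints, proximal gradient method, iteration complexity, lower complexity bound.
\vskip 6 true pt \noindent \textbf{AMS subject classification}: 90C47, 90C30, 90C60
\end{abstract}

\section{Problem setting}
We study the first-order complexity of computing a stationary point of
\begin{equation}\label{P}
\begin{array}{rl}
\displaystyle\min_{x\in\R^n}\max_{y\in\R^m}& f(x,y)=\varphi(x)+g(x)+x^TKy-h(y)-\psi(y)\\[6pt]
\mbox{subject to}& Ax+By+c=0.
\end{array}
\end{equation}
Here $g,h$ are smooth and convex, and $\varphi,\psi$ are proper, lower semicontinuous and convex. The $q$ linear equations restrict the choice of $y$ once $x$ is given.

\subsection{Applications}
Joint constraints describe resources shared by two players, as in the adversarial allocation and network flow models of \cite{THZ}. The number of shared resources can be far smaller than the number of variables.

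Problem \eqref{P} also contains \textbf{difference-of-convex programs}. For $K=0$, $B=-I$ and $c=0$, it is the minimization of $(\varphi+g)(x)-(\psi+h)(Ax)$, whose concave part depends on only $q$ linear forms. In particular, \eqref{P} is nonconvex although $f$ is convex-concave.

\subsection{Related works}
Tsaknakis, Hong and Zhang \cite{THZ} developed a duality theory and a multiplier gradient method for minimax problems with coupled linear constraints. Dai, Wang and Zhang \cite[Theorem 5.2]{DWZ} proved that their multi-step ascent descent method PGmsAD finds an $\epsilon$-stationary point of \eqref{P} in ${\cal O}(\epsilon^{-2}\log\epsilon^{-1})$ iterations. Besides Assumptions \ref{as1} and \ref{as2} below, they require $[A\ B]$ to have full row rank, and either $\dom\psi$ or the inner optimality gaps along the iterates to be bounded. Zhang {\it et al.} \cite{ZWXD} obtained ${\cal O}(\epsilon^{-2})$ for general nonconvex-strongly concave objectives on compact sets. Without joint constraints, the optimal order for smooth objectives of that kind is $\sqrt\kappa\,\epsilon^{-2}$, where $\kappa$ is the condition number; see \cite{ZYGKH,ZXS}. We know of no earlier bound for \eqref{P} that has an exponent below two and is independent of $n$ and $m$.

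For smooth minimization in high dimension, Carmon {\it et al.} \cite{CDHS} showed that $\epsilon^{-2}$ is optimal, even when a global minimizer lies within unit distance of the initial point. On a $d$-dimensional cube, Vavasis \cite{Vav} combined grid search with descent to get ${\cal O}(\epsilon^{-2d/(d+2)})$. Other low-dimensional methods appear in \cite{BM,HZ,OP}. In these results $d$ counts all variables, so the gain disappears as $n$ grows. On the whole space, with only the initial gap bounded, the exponent two is optimal already in dimension six \cite{OP}, and without logarithmic loss in dimension seven \cite{GD7}.

\subsection{Contribution}
Define the \emph{coupling rank} $r$ and the exponent $\alpha$ by
\begin{equation}\label{rank}
E={\rm range}\,A\cap{\rm range}\,B,\qquad r=\dim E\le q,\qquad \alpha=\frac{2(r+1)}{r+3}=2-\frac4{r+3}.
\end{equation}
Thus $\alpha=1,\frac65,\frac43$ for $r=1,2,3$. Let $z=(x,\lambda)$, where $\lambda$ is the multiplier, and let $\Delta(z)$ be the optimality gap of the merit function $\theta_\varphi$ of \cite{DWZ}, recalled in Section 3. Our results are the following.
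\begin{itemize}
\item Under Assumptions \ref{as1} and \ref{as2} alone, a method started at $z^0$ finds an $\epsilon$-stationary point in
$$
{\cal O}\Big(\inf_{\bar z}\big[(\|\bar z-z^0\|/\epsilon)^\alpha+\Delta(\bar z)/\epsilon^2\big]\Big)
$$
steps after a logarithmic start-up (Theorem \ref{main}). It needs no estimate of a distance or a gap. The bound is always $o(\epsilon^{-2})$.
\item If $\theta_\varphi$ has a minimizer within distance $D$ of $z^0$, the bound is ${\cal O}((D/\epsilon)^\alpha)$. A minimizer exists, for instance, under the compactness and Slater conditions of \cite{ZWXD} (Proposition \ref{attain}).
\item For each $r\ge8$, the order $\min\{(D/\epsilon)^\alpha,\Delta(z^0)/\epsilon^2\}$ is optimal (Theorem \ref{lower}). In particular, no uniform improvement of $\epsilon^{-2}$ is possible in terms of the initial gap alone.
\end{itemize}
The method uses the grid-then-descent idea of \cite{Vav}, but places the grid on only $r$ coordinates of the multiplier. The other variables are handled by an accelerated convex solver, run only to the coarse accuracy of the grid. For $r=0$ this is essentially Nesterov's scheme of accelerated steps followed by gradient steps \cite{Nes}. Unlike PGmsAD, the method uses function values.

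\subsection{Organization}
Section 2 collects auxiliary results, and Section 3 describes the structure of \eqref{P}. Section 4 analyzes the convex solver. Section 5 contains the method and the main theorem. The lower bound is proved in Section 6, and Section 7 lists what remains open.

\subsection{Notations}
Norms are Euclidean or spectral. We write $\Pi_S$ for the projection onto a closed convex set $S$, $\delta_S$ for its indicator function, and ${\bf B}(t)$ for the closed ball of radius $t$ about the origin. A function is $L$-smooth if its gradient is $L$-Lipschitz. We put $\psi_h=\psi+h$ and denote its conjugate by $\psi_h^*$.

\section{Preliminary}
The first lemma is a special case of \cite[Theorem 10.16]{Beck}.
\begin{lemma}\label{pg}
Let $F=F_0+\psi$, where $F_0$ is convex and $1$-smooth and $\psi$ is proper, lower semicontinuous and convex. If $y^+=\prox_\psi(y-\nabla F_0(y))$, then for all $y'$,
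$$
F(y')-F(y^+)\ge\tfrac12\|y'-y^+\|^2-\tfrac12\|y'-y\|^2 .
$$
\end{lemma}

\begin{lemma}\label{net}
Let $E$ be an $r$-dimensional Euclidean space, $b\ge1$, $\delta>0$ and $M=\max\{1,\lfloor b^{1/(r+1)}/5\rfloor\}$. There is a set ${\cal N}\subset E\cap{\bf B}((M+1)\delta)$ with $M|{\cal N}|\le b$ such that each point of $E\cap{\bf B}(M\delta)$ is within distance $\delta$ of ${\cal N}$.
\end{lemma}
{\bf Proof}. If $M=1$ or $r=0$, take ${\cal N}=\{0\}$. Otherwise take the points of the lattice $(2\delta/\sqrt r)\mathbb Z^r$ in ${\bf B}((M+1)\delta)$. This lattice has covering radius $\delta$. The lattice cubes centered at the chosen points lie in ${\bf B}((M+2)\delta)$, and the unit ball has volume at most $(2\pi e/r)^{r/2}$. Hence $|{\cal N}|\le(\sqrt{2\pi e}\,(M+2)/2)^r\le(5M)^r$, and $M|{\cal N}|\le(5M)^{r+1}\le b$. \hfill$\Box$\\

The next result is needed only in Section 6. Consider randomized algorithms that query values and gradients and, for every $1$-smooth $F:\R^\nu\to\R$ with $F(0)-\inf F\le1$, stop almost surely at a point with $\|\nabla F\|\le\eta$. Let ${\cal Q}_\nu(\eta)$ be the least worst-case expected number of queries of such an algorithm. By Markov's inequality, lower bounds for algorithms with constant success probability also apply to ${\cal Q}_\nu$.
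\begin{lemma}[\cite{OP,GD7}]\label{known}
Fix $\nu$ and let $\eta\to0$.
\begin{itemize}
\item[{\rm(a)}] If $\nu\ge6$, then ${\cal Q}_\nu(\eta)\ge\eta^{-2}/{\rm polylog}(1/\eta)$ {\rm\cite{OP}}.
\item[{\rm(b)}] If $\nu\ge7$, then ${\cal Q}_\nu(\eta)=\Omega(\eta^{-2})$ {\rm\cite{GD7}}.
\end{itemize}
\end{lemma}

\section{Properties of the linearly constrained minimax problem}
\begin{assumption}\label{as1}
The functions $g$ and $h$ are convex and are $L_g$-smooth and $L_h$-smooth, respectively. The functions $\varphi,\psi$ are proper, lower semicontinuous and convex, and $\psi_h$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}
For $z=(x,\lambda)$, put
$$
G(z)=g(x)+\langle\lambda,Ax+c\rangle,\qquad Hz=K^Tx+B^T\lambda,\qquad \varphi(z)=\varphi(x).
$$
The Lagrange function and the merit function of \cite{DWZ} are
$$
{\cal L}(z,y)=\varphi(z)+G(z)+\langle Hz,y\rangle-\psi_h(y),\qquad
\theta_\varphi(z)=\max_y{\cal L}(z,y)=\varphi(z)+\theta(z),
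$$
where $\theta(z)=G(z)+\psi_h^*(Hz)$. The maximum is attained at $y_*(z)=\nabla\psi_h^*(Hz)$, and $\nabla\theta(z)=\nabla G(z)+H^Ty_*(z)$.
\begin{assumption}\label{as2}
The value $\theta_*=\inf\theta_\varphi$ is finite.
\end{assumption}
These are Assumptions 3.1 and 4.1 of \cite{DWZ}. Set
$$
\Delta(z)=\theta_\varphi(z)-\theta_*,\qquad L=\max\{L_g+\|A\|,\ L_h,\ \|H\|,\ \mu\},\qquad\kappa=L/\mu .
$$
We first show that fixing $r$ coordinates of $\lambda$ makes the problem convex.
\begin{proposition}\label{slice}
Under Assumptions \ref{as1} and \ref{as2}, $Ax+c\in{\rm range}\,B$ for all $x\in\dom\varphi$. If $x,x'\in\dom\varphi$ and $\Pi_E\lambda=\Pi_E\lambda'$, then $z=(x,\lambda)$ and $z'=(x',\lambda')$ satisfy
$$
G(z')\ge G(z)+\langle\nabla G(z),z'-z\rangle .
$$
\end{proposition}
{\bf Proof}. If $B^T\xi=0$, then $\theta_\varphi(x,t\xi)=\theta_\varphi(x,0)+t\langle\xi,Ax+c\rangle$. This is bounded below in $t$, so $Ax+c$ is orthogonal to $\ker B^T$, which is the first claim. Hence $A(x'-x)\in E$. Now
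$$
G(z')-G(z)-\langle\nabla G(z),z'-z\rangle=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle+\langle\lambda'-\lambda,A(x'-x)\rangle .
$$
The last term is zero and $g$ is convex. \hfill$\Box$\\

The infimum $\theta_*$ is attained under mild conditions. Suppose that the inner problem of \eqref{P} is feasible for all $x\in\dom\varphi$, that $x^*$ solves \eqref{P}, and that the inner problem at $x^*$ has a Lagrange multiplier $\lambda^*$. Then $(x^*,\lambda^*)$ minimizes $\theta_\varphi$, by weak duality. Here is a condition on the data.
\begin{proposition}\label{attain}
Let Assumption \ref{as1} hold and let $\dom\varphi$ be compact. Suppose that for each $x\in\dom\varphi$ some $y\in{\rm ri}\,\dom\psi$ satisfies $Ax+By+c=0$. Then $\theta_\varphi$ has a minimizer.
\end{proposition}
{\bf Proof}. Let $Y=B(\dom\psi)$, and let $Y_0$ be the subspace parallel to its affine hull. The convex function $\xi\mapsto\inf\{\psi_h(y):By=\xi\}$ is finite and continuous on ${\rm ri}\,Y=B({\rm ri}\,\dom\psi)$, which contains the compact set $-A(\dom\varphi)-c$. So there are $\varrho,C_1>0$ such that, for all $x\in\dom\varphi$ and $\xi\in Y_0\cap{\bf B}(\varrho)$, some $y$ satisfies $Ax+By+c=\xi$ and $\psi_h(y)\le C_1$. These $y$ are bounded by strong convexity. Maximizing over $\xi$ gives $\theta_\varphi(x,\lambda)\ge\varrho\|\Pi_{Y_0}\lambda\|-C_2$ for a constant $C_2$.

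Also $\theta_\varphi(x,\lambda)=\theta_\varphi(x,\Pi_{Y_0}\lambda)$, since $Ax+By+c\in Y_0$ on $\dom\varphi\times\dom\psi$. It therefore suffices to minimize over $\R^n\times Y_0$, where $\theta_\varphi$ is lower semicontinuous with bounded level sets. \hfill$\Box$

\begin{definition}
A pair $(z,y)$ is an $\epsilon$-KKT point if
$$
\dist(0,\partial_z{\cal L}(z,y))\le\epsilon\quad\mbox{and}\quad\dist(Hz,\partial\psi_h(y))\le\epsilon,
$$
where $\partial_z{\cal L}(z,y)=(\partial\varphi(x)+\nabla g(x)+Ky+A^T\lambda)\times\{Ax+By+c\}$.

Following {\rm\cite[Definition 3.2]{DWZ}}, $(x,y)$ is an $\epsilon$-stationary point if $Ax+By+c=0$ and, for some $\lambda$ and $L_1,L_2>0$, the vectors
\begin{equation}\label{gm}
\begin{array}{l}
L_1\big(x-\prox_{\varphi/L_1}(x-(\nabla g(x)+Ky+A^T\lambda)/L_1)\big),\\[3pt]
L_2\big(y-\prox_{\psi/L_2}(y-(\nabla h(y)-Hz)/L_2)\big)
\end{array}
\end{equation}
have norm at most $\epsilon$.
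\end{definition}
As in \cite{DWZ}, one projection restores exact feasibility. By Proposition \ref{slice}, the set ${\cal C}=\{(x,y):Ax+By+c=0\}$ is nonempty. Let $\sigma$ be the least positive singular value of $[A\ B]$, with $\sigma=\infty$ for the zero matrix.
\begin{lemma}\label{proj}
If $((x,\lambda),y)$ is an $\epsilon$-KKT point, then $\Pi_{\cal C}(x,y)$ is a $(1+4L/\sigma)\epsilon$-stationary point, with $L_1=L_2=L$.
\end{lemma}
{\bf Proof}. We have $x=\prox_{\varphi/L}(x+\xi/L)$ for $\xi\in\partial\varphi(x)$, and likewise for $\psi$. Since proximal mappings are nonexpansive, both vectors in \eqref{gm} have norm at most $\epsilon$, and both are $4L$-Lipschitz in $(x,y)$. The projection moves $(x,y)$ by at most $\|Ax+By+c\|/\sigma\le\epsilon/\sigma$. \hfill$\Box$\\

Dividing $f,A,B,c$ and $\epsilon$ by $L$ divides ${\cal L}$ by $L$ and changes neither $y_*$ nor the set of $\epsilon$-KKT points. \emph{From here until Theorem \ref{main}, Assumptions \ref{as1} and \ref{as2} hold and $L=1$.} Then $\mu=1/\kappa$, $G$ and $h$ are $1$-smooth, $y_*$ is $\kappa$-Lipschitz, and $\theta$ is $2\kappa$-smooth.

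An \emph{ascent step at $z$} maps $y$ to a point $y^+$ and a residual $e$, given by
$$
y^+=\prox_\psi(y-\nabla h(y)+Hz),\qquad e=y-y^++\nabla h(y^+)-\nabla h(y).
$$
Put
$$
N=\lceil2\kappa\rceil,\qquad V(z,y)=\Delta(z)+\frac1{2\kappa}\|y-y_*(z)\|^2 .
$$
\begin{lemma}\label{ascent}
Let $\varphi(z)<\infty$. Ascent steps at $z$ have the following properties.
\begin{itemize}
\item[{\rm(a)}] One step does not increase the distance to $y_*(z)$, and $N$ steps at least halve it.
\item[{\rm(b)}] $Hz+e\in\partial\psi_h(y^+)$ and $\|e\|\le4\|y-y_*(z)\|$.
\item[{\rm(c)}] The computable number $U={\cal L}(z,y^+)+\kappa\|e\|^2$ satisfies
$$V(z,y^+)\le U-\theta_*\le\Delta(z)+\kappa\|e\|^2.$$
\end{itemize}
\end{lemma}
{\bf Proof}. Let $F=\psi_h-\langle Hz,\cdot\rangle$ and $y_*=y_*(z)$. Lemma \ref{pg} and $F(y^+)-F(y_*)\ge\frac\mu2\|y^+-y_*\|^2$ give $(1+\mu)\|y^+-y_*\|^2\le\|y-y_*\|^2$. Since $(1+1/\kappa)^{2\kappa}\ge4$, part (a) follows.

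The inclusion in (b) is the optimality condition for $y^+$, and $\|e\|\le2\|y-y^+\|\le4\|y-y_*\|$. Since $e\in\partial F(y^+)$, strong convexity gives $\|y^+-y_*\|\le\kappa\|e\|$ and $0\le\theta_\varphi(z)-{\cal L}(z,y^+)\le\frac\kappa2\|e\|^2$. These imply (c). \hfill$\Box$

\section{An accelerated method on a convex slice}
Fix $z_0=(x_0,\lambda_0)$ with $x_0\in\dom\varphi$, and consider the slice
$$Z=\{(x,\lambda):x\in\dom\varphi,\ \Pi_E\lambda=\Pi_E\lambda_0\}.$$
The next algorithm is a variant of the accelerated primal-dual methods of Chambolle and Pock \cite{CP} and of Chen, Lan and Ouyang \cite{CLO}. We give a full analysis because the domains are unbounded, $\theta_\varphi$ need not have a minimizer on $Z$, and only the sum $\psi+h$ is assumed strongly convex. For an integer $M\ge1$, define
$$
a_k=k+4\kappa,\qquad S_k=\sum_{i=1}^ka_i,\qquad t_k=\frac{a_{k-1}}{2\kappa},\qquad
\widetilde\varphi(z)=\varphi(z)+\frac{11\kappa^3}{S_M}\|z-z_0\|^2 .
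$$
\begin{algorithm}\label{apd}
Input $z_0,y_0,M$. Set $v_{-1}=v_0=z_0$.\\
{\bf for} $k=1,\ldots,M$ {\bf do}
\begin{align*}
s_k&=H\big(v_{k-1}+(a_{k-1}/a_k)(v_{k-1}-v_{k-2})\big),\\
y_k&=\prox_{\psi/t_k}\big(y_{k-1}+(s_k-\nabla h(y_{k-1}))/t_k\big),\\
p_k&=(S_{k-1}z_{k-1}+a_kv_{k-1})/S_k,\\
v_k&=\mathop{\rm argmin}_{v\in Z}\big\{a_k[\widetilde\varphi(v)+\langle\nabla G(p_k)+H^Ty_k,v\rangle]+10\kappa\|v-v_{k-1}\|^2\big\},\\
z_k&=(S_{k-1}z_{k-1}+a_kv_k)/S_k.
\end{align*}
{\bf end for}\\
Return $z_M$.
\end{algorithm}
The subproblem for $v_k$ separates into one proximal mapping of $\varphi$ and one projection onto $E^\perp$.

\begin{proposition}\label{apdrate}
We have $M^2/2\le S_M\le5\kappa M^2$, and for every $\hat z\in Z$,
\begin{equation}\label{apdineq}
S_M[\theta_\varphi(z_M)-\theta_\varphi(\hat z)]+\kappa^3\|z_M-z_0\|^2\le21\kappa^3\|\hat z-z_0\|^2+10\kappa\|y_0-y_*(z_0)\|^2 .
\end{equation}
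\end{proposition}
{\bf Proof}. From $ka_k/2\le S_k\le ka_k$ we get the bounds on $S_M$, and also $a_k^2/(2S_k)\le5\kappa$. Put $P=G+\widetilde\varphi$ and $d_k=v_k-v_{k-1}$, and let $l_k$ be the linearization of $G$ at $p_k$. The points $p_k,v_k,z_k$ lie in $Z$, so $l_k\le G$ on $Z$ by Proposition \ref{slice}. Since $z_k-p_k=a_kd_k/S_k$, smoothness of $G$ and convexity of $\widetilde\varphi$ give
$$
S_kP(z_k)\le S_{k-1}P(z_{k-1})+a_k[l_k(v_k)+\widetilde\varphi(v_k)]+5\kappa\|d_k\|^2 .
$$
Comparing $v_k$ with $\hat z$ in the $20\kappa$-strongly convex subproblem, we obtain
\begin{equation}\label{e1}
\begin{aligned}
&S_kP(z_k)-S_{k-1}P(z_{k-1})+a_k\langle Hv_k,y_k\rangle\\
&\quad\le a_k[P(\hat z)+\langle H\hat z,y_k\rangle]+10\kappa\big(\|\hat z-v_{k-1}\|^2-\|\hat z-v_k\|^2\big)-5\kappa\|d_k\|^2 .
\end{aligned}
\end{equation}

For the variable $y$, introduce the Bregman distances
$$
\beta_k(y,y')=a_k\Big[\frac{t_k}2\|y-y'\|^2-h(y)+h(y')+\langle\nabla h(y'),y-y'\rangle\Big].
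$$
Since $t_k\ge2$, we have $\beta_k(y,y')\ge\frac{a_kt_k}4\|y-y'\|^2\ge\frac{a_{k-1}^2}{8\kappa}\|y-y'\|^2$. Young's inequality then gives, for all $d,y,y'$,
\begin{equation}\label{young}
a_{k-1}\langle Hd,y-y'\rangle\le5\kappa\|d\|^2+\beta_k(y,y').
\end{equation}
Moreover $a_{k+1}t_{k+1}=a_k(t_k+\mu)$, $a_{k+1}\ge a_k$ and $h$ is convex, so
$$\beta_{k+1}(y,y')\le\beta_k(y,y')+\tfrac12a_k\mu\|y-y'\|^2.$$
The point $y_k$ minimizes $a_k[\psi_h-\langle s_k,\cdot\rangle]+\beta_k(\cdot,y_{k-1})$. Fix $y\in\dom\psi$. Strong convexity of $\psi_h$, the three-point identity for $\beta_k$ and the last inequality yield
\begin{equation}\label{e2}
a_k[\langle s_k,y-y_k\rangle-\psi_h(y)+\psi_h(y_k)]\le\beta_k(y,y_{k-1})-\beta_{k+1}(y,y_k)-\beta_k(y_k,y_{k-1}).
\end{equation}
Let $\omega_k=a_k\langle Hd_k,y-y_k\rangle$. By the definition of $s_k$ and \eqref{young},
\begin{equation}\label{e3}
\begin{aligned}
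a_k\langle Hv_k-s_k,y-y_k\rangle&=\omega_k-\omega_{k-1}+a_{k-1}\langle Hd_{k-1},y_k-y_{k-1}\rangle\\
&\le\omega_k-\omega_{k-1}+5\kappa\|d_{k-1}\|^2+\beta_k(y_k,y_{k-1}).
\end{aligned}
\end{equation}

Define
$${\cal E}_k=10\kappa\|\hat z-v_k\|^2+\beta_{k+1}(y,y_k)+5\kappa\|d_k\|^2-\omega_k,$$
which is nonnegative by \eqref{young}. Add \eqref{e1}, \eqref{e2} and \eqref{e3}, and use $\langle H\hat z,y_k\rangle-\psi_h(y_k)\le\psi_h^*(H\hat z)$. The result is
$$
S_kP(z_k)-S_{k-1}P(z_{k-1})+a_k[\langle Hv_k,y\rangle-\psi_h(y)]\le a_k[P(\hat z)+\psi_h^*(H\hat z)]+{\cal E}_{k-1}-{\cal E}_k .
$$
Sum over $k$, use $\sum_ka_kv_k=S_Mz_M$, and take $y=y_*(z_M)$. Since $d_0=0$ and $a_1t_1/2\le5\kappa$,
$$
S_M[\theta_\varphi(z_M)-\theta_\varphi(\hat z)]+11\kappa^3\big(\|z_M-z_0\|^2-\|\hat z-z_0\|^2\big)\le10\kappa\|\hat z-z_0\|^2+5\kappa\|y_*(z_M)-y_0\|^2 .
$$
Finally, $\|y_*(z_M)-y_0\|^2\le2\kappa^2\|z_M-z_0\|^2+2\|y_*(z_0)-y_0\|^2$, which gives \eqref{apdineq}. \hfill$\Box$

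\section{A proximal gradient method with multiplier search}
The method works in rounds with a doubling budget $b$. Each round solves the convex problems on a grid of slices roughly, selects the best outcome, and runs PGmsAD from there with a constant number of inner steps.

\begin{algorithm}\label{alg}
Input $z^0=(x^0,\lambda^0)$ with $x^0\in\dom\varphi$, $y^0$, and $\epsilon>0$.\\
Take ascent steps at $z^0$ from $y^0$ until $\|e\|\le\epsilon/(500\kappa^3)$. Call the result $\hat y$.\\
{\bf for} $b=1,2,4,8,\ldots$ {\bf do}
\begin{itemize}
\item[{\rm1.}] Set $\delta=\epsilon\sqrt b/(500\kappa^2)$, and take $M$ and ${\cal N}\subset E$ from Lemma \ref{net}.
\item[{\rm2.}] For each $v\in{\cal N}$, run Algorithm \ref{apd} with input $(x^0,\lambda^0+v),\hat y,M$, and call its output $z^v$. Take $NM+1$ ascent steps at $z^v$ from $\hat y$. Let $y^v$ be the result, and $U^v$ the number in Lemma \ref{ascent}(c) for the last step.
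\item[{\rm3.}] Set $(z,y)=(z^v,y^v)$ for a $v$ minimizing $U^v$.
\item[{\rm4.}] Repeat the following $b$ times. Take $N$ ascent steps at $z$ from $y$, with result $y^+$ and last residual $e$, and set
$$z^+=\prox_{\varphi/(4\kappa)}\big(z-(\nabla G(z)+H^Ty^+)/(4\kappa)\big).$$
If $5\kappa\|z^+-z\|+\|e\|\le\epsilon$, return $(z^+,y^+)$. Otherwise set $(z,y)=(z^+,y^+)$.
\end{itemize}
{\bf end for}
\end{algorithm}

By a \emph{step} we mean an ascent step, an iteration of Algorithm \ref{apd}, or an update of $z$ in item 4. A step uses ${\cal O}(1)$ function values, gradients of $g,h$, proximal mappings of $\varphi,\psi$, and products with $K,A,B$, their transposes and $\Pi_E$. A basis of $E$ is computed once. One can avoid this by using $\R^q$ in place of $E$, and $q$ in place of $r$.

Item 4 is analyzed by adding the tracking error to the merit function, a standard device for descent ascent methods (compare \cite{ZWXD}).
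\begin{proposition}\label{descent}
In each pass through item 4, put $\zeta=5\kappa\|z^+-z\|+\|e\|$. Then $(z^+,y^+)$ is a $\zeta$-KKT point, and
$$\zeta^2\le153\kappa\,[V(z,y)-V(z^+,y^+)].$$
\end{proposition}
{\bf Proof}. Put $d=z^+-z$ and $\rho=\|y-y_*(z)\|$. We have $\nabla G(z^+)-\nabla G(z)-4\kappa d\in\partial_z{\cal L}(z^+,y^+)$ and $Hz+e\in\partial\psi_h(y^+)$. The two KKT residuals are thus at most $5\kappa\|d\|$ and $\|d\|+\|e\|$.

Let $\xi=\nabla G(z)+H^Ty^+$. Lemma \ref{ascent}(a) gives $\|\xi-\nabla\theta(z)\|\le\|y^+-y_*(z)\|\le\rho/2$. The proximal step satisfies $\varphi(z^+)+\langle\xi,d\rangle+4\kappa\|d\|^2\le\varphi(z)$. As $\theta$ is $2\kappa$-smooth,
$$
\Delta(z^+)\le\Delta(z)-3\kappa\|d\|^2+\frac\rho2\|d\|\le\Delta(z)-2\kappa\|d\|^2+\frac{\rho^2}{16\kappa}.
$$
Also $\|y^+-y_*(z^+)\|^2\le\rho^2/2+2\kappa^2\|d\|^2$. Hence
$$V(z,y)-V(z^+,y^+)\ge\kappa\|d\|^2+\rho^2/(8\kappa).$$
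By Lemma \ref{ascent}, $\zeta\le5\kappa\|d\|+4\rho$. The Cauchy--Schwarz inequality gives the claim, with $153=25+128$. \hfill$\Box$

\begin{proposition}\label{round}
Suppose that, in some round, a point $\bar z=(\bar x,\bar\lambda)$ satisfies $\|\bar z-z^0\|\le M\delta$ and $\Delta(\bar z)\le\delta^2$. Then Algorithm \ref{alg} stops in that round.
\end{proposition}
{\bf Proof}. Choose $v\in{\cal N}$ such that $w=v-\Pi_E(\bar\lambda-\lambda^0)$ has norm at most $\delta$. Put $z_0=(x^0,\lambda^0+v)$ and $\hat z=(\bar x,\bar\lambda+w)$. Then
$$\hat z-z_0=(\bar x-x^0,\ \Pi_{E^\perp}(\bar\lambda-\lambda^0)),$$
so $\hat z$ lies in the slice of $z_0$ and $\|\hat z-z_0\|\le M\delta$. The function $\theta_\varphi(\bar x,\cdot)$ is $\kappa$-smooth and $\Delta\ge0$. Therefore
$$
\Delta(\hat z)\le\Delta(\bar x,\bar\lambda+w)+\Delta(\bar x,\bar\lambda-w)\le2\Delta(\bar z)+\kappa\|w\|^2\le3\kappa\delta^2 .
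$$
The start-up ensures $\|\hat y-y_*(z^0)\|\le\epsilon/(500\kappa^2)\le\delta$, and hence
$$\|\hat y-y_*(z_0)\|\le\delta+\kappa(M+1)\delta\le3\kappa M\delta.$$
The right side of \eqref{apdineq} is thus at most $111\kappa^3M^2\delta^2$. With the bounds on $S_M$, this gives
\begin{align*}
\Delta(z^v)&\le\Delta(\hat z)+222\kappa^3\delta^2\le225\kappa^3\delta^2,\\
\kappa^3\|z^v-z_0\|^2&\le111\kappa^3M^2\delta^2+S_M\Delta(\hat z)\le126\kappa^3M^2\delta^2 .
\end{align*}
Consequently $\|\hat y-y_*(z^v)\|\le15\kappa M\delta$. By Lemma \ref{ascent}(a) and (b), the last residual at $z^v$ has norm at most $60\kappa M2^{-M}\delta\le30\kappa\delta$. The upper estimate in Lemma \ref{ascent}(c) gives $U^v-\theta_*\le1125\kappa^3\delta^2$. The lower estimate then shows that the pair selected in item 3 has $V\le1125\kappa^3\delta^2$.

If all $b$ tests in item 4 failed, Proposition \ref{descent} and $V\ge0$ would give
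$$b\epsilon^2<153\cdot1125\,\kappa^4\delta^2<500^2\kappa^4\delta^2=b\epsilon^2,$$
a contradiction. \hfill$\Box$\\

We now state the main theorem for general $L$. The algorithm is applied to the normalized data with tolerance $\epsilon/L$.
\begin{theorem}\label{main}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $r,\alpha$ be given by \eqref{rank}. For every $\epsilon>0$, Algorithm \ref{alg} returns an $\epsilon$-KKT point after $T(\epsilon)$ steps, where
\begin{equation}\label{bound}
T(\epsilon)\le C\kappa^5\left\{\inf_{\bar z}\left[\Big(\frac{L\|\bar z-z^0\|}\epsilon\Big)^{\alpha}+\frac{L\Delta(\bar z)}{\epsilon^2}\right]+\log\Big(2+\frac{L\|y^0-y_*(z^0)\|}\epsilon\Big)\right\}
\end{equation}
and $C$ is an absolute constant. In particular, apart from the additive logarithmic term:
\begin{itemize}
\item[{\rm(i)}] $T(\epsilon)\le C\kappa^5L\Delta(z^0)/\epsilon^2$, and $T(\epsilon)=o(\epsilon^{-2})$ for every fixed instance;
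\item[{\rm(ii)}] if $\theta_\varphi$ has a minimizer within distance $D$ of $z^0$, then
$$T(\epsilon)\le C\kappa^5(LD/\epsilon)^{2-4/(r+3)}.$$
\end{itemize}
An exactly feasible $\epsilon$-stationary point is obtained with $T(\epsilon/(1+4L/\sigma))$ steps and one projection onto ${\cal C}$.
\end{theorem}
{\bf Proof}. We may take $L=1$. By Lemma \ref{ascent}, the start-up takes ${\cal O}(\kappa\log(2+\kappa^3\|y^0-y_*(z^0)\|/\epsilon))$ steps. Since $M|{\cal N}|\le b$, the round with budget $b$ takes ${\cal O}(\kappa b)$ steps.

Fix $\bar z$ with $\Delta(\bar z)<\infty$. We have $M\ge b^{1/(r+1)}/10$ and $\frac12+\frac1{r+1}=\frac1\alpha$, so $M\delta\ge\epsilon b^{1/\alpha}/(5000\kappa^2)$. Proposition \ref{round} therefore applies as soon as
$$
b\ge\bar b:=\max\big\{1,\ (5000\kappa^2\|\bar z-z^0\|/\epsilon)^\alpha,\ 500^2\kappa^4\Delta(\bar z)/\epsilon^2\big\}.
$$
The budgets up to that round sum to at most $4\bar b$. As $\alpha<2$, this proves \eqref{bound}. The output is an $\epsilon$-KKT point by Proposition \ref{descent}.

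Taking $\bar z=z^0$ gives the first claim of (i). For each fixed $\bar z$, \eqref{bound} gives $\limsup_{\epsilon\to0}\epsilon^2T(\epsilon)\le C\kappa^5\Delta(\bar z)$, and $\inf\Delta=0$. This is the second claim. For (ii), take $\bar z$ to be the minimizer. The last assertion is Lemma \ref{proj}. \hfill$\Box$

\section{A matching lower bound}
Fix $r\ge7$. Let ${\cal P}_r(D,\Delta_0)$ be the class of problems
\begin{equation}\label{hard}
\min_{x=(u,w)\in\R^r\times\R^d}\ \max_{y\in\R^r}\ g(x)-\tfrac12\|y\|^2\quad\mbox{subject to}\quad u-y=0,
\end{equation}
where $d$ is arbitrary, $g$ is convex and $2$-smooth, $\Delta(0)\le\Delta_0$, and $\theta_\varphi$ has a minimizer of norm at most $D$. These problems have coupling rank $r$, and $L=\kappa=3$. A query returns $g(x)$ and $\nabla g(x)$ at an arbitrary point; all other data are known.

Write $g=\Phi+\frac12\|u\|^2$. Then
\begin{equation}\label{merit}
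\theta_\varphi(x,\lambda)=\Phi(x)+\tfrac12\|u+\lambda\|^2 .
\end{equation}
The optimality residuals are $\nabla\Phi(x)+(u+\lambda,0)$, $y+\lambda$ and $u-y$. Hence every $\epsilon$-KKT point and every $\epsilon$-stationary point satisfies
\begin{equation}\label{three}
\|\nabla\Phi(x)\|\le3\epsilon .
\end{equation}

We build $\Phi$ from two parts. The first attaches a large low region with no stationary point to an arbitrary smooth function $F$. The second hides the global minimizer in one of $k^r$ cells of that region, in such a way that inspecting a cell takes $k$ queries and cells cannot be inspected in parallel. Hiding a nearby minimizer is an idea from \cite{CDHS}. The cell functions adapt Nemirovski's maximum of shifted coordinates, smoothed in the spirit of \cite{GN}.

Let $k\ge2$ be an integer, and write $u=(s,p)\in\R\times\R^{r-1}$. Define the centers
$$
u_j=4\pi\big(j+(5rk,0,\ldots,0)\big),\qquad j\in{\cal J}=\{1,\ldots,k\}^r,
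$$
and put $R=1+\max_j\|u_j\|$. Then $R={\cal O}(k)$; in this section, such constants may depend on $r$. \emph{Cell $j$} is the open ball of radius $2$ about $u_j$. The cells are disjoint.

Let $F:\R^{r-1}\to\R$ be $1$-smooth, with $F(0)=0$ and $F\ge-1$. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Write $[p]=\sqrt{1+\|p\|^2}$, and define
\begin{align*}
\chi_1(u)&=\chi\Big(\frac s{[p]}-1\Big),\qquad J(u)=1+\|p\|^2\Big(1-\chi\Big(\frac{s-2}{\|p\|}-2\Big)\Big),\qquad J(s,0)=1,\\
\Gamma(u)&=(1-\chi_1(u))F(p)+\chi_1(u)J(u)+12\,\chi(s-3[p]-2)\Big(1+\sin\frac{p_1}2\Big)+\frac{\sqrt{1+s^2}}R .
\end{align*}
\begin{lemma}\label{base}
The function $\Gamma$ is $L_0$-smooth for an absolute constant $L_0$. Moreover:
\begin{itemize}
\item[{\rm(a)}] $\Gamma\ge-1$, $\Gamma(0)\le1$, $\Gamma(u_j)\le14$ for all $j$, and $\|\nabla\Gamma\|\ge3$ on every cell;
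\item[{\rm(b)}] if $\|\nabla\Gamma(u)\|<1/(2R)$, then $\|\nabla F(p)\|\le\|\nabla\Gamma(u)\|$.
\end{itemize}
\end{lemma}
{\bf Proof}. Since $\|\nabla F(0)\|\le\sqrt2$, we have $-1\le F(p)\le[p]^2$ and $\|\nabla F(p)\|\le2[p]$. The function $J-1$ is nonnegative, positively homogeneous of degree two about $(2,0)$, and $C^\infty$ away from that point. So its gradient is Lipschitz. We have $J=[p]^2$ for $s\le2+2\|p\|$, and $J=1$ for $s\ge2+3\|p\|$.

The derivatives of $\chi_1$ vanish unless $[p]\le s\le2[p]$. On that set,
$$
\|\nabla\chi_1\|={\cal O}([p]^{-1}),\quad\|\nabla^2\chi_1\|={\cal O}([p]^{-2}),\quad|J-F|={\cal O}([p]^2),\quad\|\nabla(J-F)\|={\cal O}([p]),
$$
with absolute constants. By the product rule, $F+\chi_1(J-F)$ has a Lipschitz gradient with an absolute constant. The last two terms of $\Gamma$ have bounded Hessians.

(a) The first two bounds are immediate. At a center, $s-3\|p\|\ge8\pi rk>25$. Thus $s-3[p]-2\ge1$ on its cell, and there
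$$\Gamma=13+12\sin(p_1/2)+\sqrt{1+s^2}/R.$$
This gives $\Gamma(u_j)\le14$ and $\partial\Gamma/\partial p_1\ge6\cos1>3$.

(b) If $s\le[p]$, then $\nabla_p\Gamma=\nabla F(p)$. It suffices to show that $\|\nabla\Gamma\|\ge1/(2R)$ when $s>[p]$. In that case $s>1$, so the last term of $\Gamma$ has derivative at least $\gamma=1/(\sqrt2R)$. There are three regions.

If $s\le2+2\|p\|$, then $J=[p]^2\ge F$, $\partial_sJ=0$, and the sine term vanishes. Hence $\partial_s\Gamma\ge\gamma$.

If $s\ge2+3\|p\|$, then $\chi_1=J=1$ and the sine term is nondecreasing in $s$. Again $\partial_s\Gamma\ge\gamma$.

In between, $\Gamma=J+\sqrt{1+s^2}/R$, and Euler's identity gives
$$\langle\nabla\Gamma,(s-2,p)\rangle\ge2(J-1)+\gamma(s-2)\ge\gamma(s-2).$$
Since $\|p\|<(s-2)/2$, we get $\|\nabla\Gamma\|\ge2\gamma/\sqrt5>1/(2R)$. \hfill$\Box$\\

For the second part, take $j_*\in{\cal J}$ and an injection $\iota:{\cal J}\times\{1,\ldots,k\}\to\{1,\ldots,d\}$. Put $W=\{w\in\R^d:w\ge0,\ \|w\|\le17k\}$ and
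\begin{align*}
\ell_{j,i}(x)&=1-\|u-u_j\|^2-\frac{i-1}{2k}-\frac{w_{\iota(j,i)}}{\sqrt k},\\
\ell_*(x)&=-16\big(\max\{0,1-4\|u-u_{j_*}\|^2\}\big)^2,\\
\Xi(x)&=\max\big\{\ell_*(x),\ \max_{j,i}\ell_{j,i}(x)\big\}+\delta_W(w),\\
\Psi(x)&=\min_{x'}\big\{\Xi(x')+512\|x'-x\|^2\big\}.
\end{align*}
We call $\Psi$ the \emph{envelope} of $\Xi$.

The function $\ell_*$ is $C^1$, and its Hessian is at least $-512I$ wherever it exists. So $\Xi+256\|u\|^2$ is convex. The problem defining $\Psi(x)$ is therefore strongly convex, and its solution $\hat x$ gives $\nabla\Psi(x)=1024(x-\hat x)$. The identity
$$-256\|u'\|^2+512\|u'-u\|^2+512\|u\|^2=256\|u'-2u\|^2$$
shows that $\Psi+512\|u\|^2$ is a partial minimum of a jointly convex function, and so is convex. Also $\Psi-512\|x\|^2$ is concave. Hence $\Psi$ is $1024$-smooth. Set
\begin{equation}\label{inst}
\Lambda=L_0+1024,\qquad\Phi(x)=\frac{\Gamma(u)+\Psi(x)}\Lambda,\qquad g(x)=\Phi(x)+\tfrac12\|u\|^2 .
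\end{equation}
\begin{lemma}\label{member}
Problem \eqref{hard} with the data \eqref{inst} belongs to ${\cal P}_r(C_rk,1)$, where $C_r$ depends only on $r$.
\end{lemma}
{\bf Proof}. By the above, $g$ is convex and $2$-smooth. We have $\Gamma+\Psi\ge-17$ and $\Gamma(0)+\Psi(0)\le1$. By \eqref{merit}, $\Delta(0)\le18/\Lambda\le1$.

Let $w_*$ equal $17\sqrt k$ at the coordinates $\iota(j_*,1),\ldots,\iota(j_*,k)$, and zero elsewhere. Then $w_*\in W$ and $\Xi(u_{j_*},w_*)=-16$, because the other centers are at distance at least $4\pi$. So the closed set $\{\Gamma+\Psi\le-2\}$ is nonempty.

On this set $\Psi(x)\le-1$. Hence $\hat x=(\hat u,\hat w)$ satisfies $\ell_*(\hat x)<0$, $\hat w\in W$ and $512\|\hat x-x\|^2\le15$. In particular $\|\hat u-u_{j_*}\|<1/2$, and $\|x\|={\cal O}(k)$. Thus $\Phi$ has a minimizer $x^*=(u^*,w^*)$ of norm ${\cal O}(k)$. By \eqref{merit}, $(x^*,-u^*)$ minimizes $\theta_\varphi$. \hfill$\Box$\\

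The next lemma describes what a query reveals. Define
$$
I(w)=\{l:(\Pi_Ww)_l>1/(4\sqrt k)\},\qquad \Xi_{j,i}=\max\{0,\ell_{j,1},\ldots,\ell_{j,i}\}+\delta_W(w).
$$
Note that $|I(w)|\le16k(17k)^2=4624k^3$.
\begin{lemma}\label{local}
Let $x=(u,w)$.
\begin{itemize}
\item[{\rm(a)}] If $u$ is in no cell, then $\Psi(x)=512\,\dist(w,W)^2$ and $\nabla\Psi(x)=(0,1024(w-\Pi_Ww))$.
\item[{\rm(b)}] Let $u$ be in cell $j$. Suppose that either $\iota(j,i)\notin I(w)$, or $i=k$ and $j\ne j_*$. Then $\Psi$ and the envelope of $\Xi_{j,i}$ have the same value and gradient at $x$, and $\|\nabla_u\Psi(x)\|\le2$.
\end{itemize}
If $\ell_*$ is replaced by $0$, both parts remain true, and the condition $j\ne j_*$ can be dropped.
\end{lemma}
{\bf Proof}. A local solution of the problem defining $\Psi(x)$ is its global solution. In case (a), $\Xi=\delta_W$ near $(u,\Pi_Ww)$, so this point is the solution.

For (b), let $\hat x=(\hat u,\hat w)$ solve the envelope problem of $\Xi_{j,i}$ at $x$. Its optimality condition provides a convex combination $(\xi_u,\xi_w)$ of gradients of active pieces such that
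$$
\hat u=u-\xi_u/1024,\qquad\hat w=\Pi_W(w-\xi_w/1024).
$$
An active piece $\ell_{j,i'}$ is nonnegative at $\hat x$, which forces $\|\hat u-u_j\|\le1$ because $\hat w\ge0$. Hence $\|\xi_u\|\le2$ and $\|\xi_w\|\le1/\sqrt k$. It remains to show that $\Xi=\Xi_{j,i}$ near $\hat x$.

Since $\|\hat u-u_j\|<3$, the pieces of all other cells are negative near $\hat x$. Also $\ell_*$ vanishes near $\hat x$ unless $j=j_*$ and $\|\hat u-u_j\|\le1/2$. This settles the case $i=k$, $j\ne j_*$.

If $\iota(j,i)\notin I(w)$, nonexpansiveness of $\Pi_W$ gives $\hat w_{\iota(j,i)}<1/(2\sqrt k)$. Therefore
$$
\ell_{j,i}(\hat x)>1-\|\hat u-u_j\|^2-\frac i{2k}.
$$
The right side is at least $\ell_{j,i'}(\hat x)$ for every $i'>i$, and it is positive when $\|\hat u-u_j\|\le1/2$. So near $\hat x$ the later pieces can be dropped and $\ell_*$ can be replaced by $0$. The same argument proves the final statement. \hfill$\Box$

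\begin{proposition}\label{reduce}
Let $0<\eta<1/(2R)$. Suppose that a randomized algorithm makes at most $T$ queries and, on every instance \eqref{inst}, returns with probability at least $1/2$ a point $x$ with $\|\nabla\Phi(x)\|\le\eta/\Lambda$. Then
$$
T+1\ge\min\big\{k^{r+1}/8,\ ({\cal Q}_{r-1}(\eta)-1)/4\big\}.
$$
\end{proposition}
{\bf Proof}. Count the output as one more query, and suppose that $T+1\le k^{r+1}/8$. Fix $F$ and $d\ge k^{r+1}(1+8\cdot4624k^3)$. Draw $\iota$ and $j_*$ uniformly and independently. Say that a query $(u,w)$ \emph{opens} cell $j$ if $u$ is in cell $j$ and $\iota(j,i)\in I(w)$ for all $i$. We claim that cell $j_*$ is opened with probability at most $1/4$.

Fix the random bits of the algorithm, and run it with $\ell_*$ replaced by $0$. This auxiliary run does not depend on $j_*$. By Lemma \ref{local}, it makes the same queries as the true run, up to and including the first query that opens $j_*$. So it suffices to prove the claim for the auxiliary run.

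At the $i$th query in cell $j$, for $i\le k$, reveal $\iota(j,i)$. Call the query \emph{lucky} if $\iota(j,i)\in I(w)$. Before the first lucky query, Lemma \ref{local} shows that all answers are determined by the revealed indices. Given these indices, the next one is uniform on a set of at least $d-k^{r+1}$ coordinates. At most $k^{r+1}$ indices are revealed, so a lucky query occurs with probability at most
$$\frac{k^{r+1}\cdot4624k^3}{d-k^{r+1}}\le\frac18.$$
If no query is lucky, none of the first $k$ queries in a cell opens it. Then at most $(T+1)/k\le k^r/8$ cells are opened. Since $j_*$ is independent of the run, the claim follows.

Thus, with probability at least $1/4$, the true run returns a point $x=(s,p,w)$ that does not open $j_*$ and satisfies $\|\nabla\Gamma(u)+\nabla_u\Psi(x)\|\le\eta$. If $u$ were in a cell, Lemmas \ref{base}(a) and \ref{local}(b) would make this norm at least $3-2>\eta$. So $u$ is in no cell and $\nabla_u\Psi(x)=0$. Lemma \ref{base}(b) now gives $\|\nabla F(p)\|\le\eta$.

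For known $\iota$ and $j_*$, a query to $g$ can be answered with one query to $F$. Repeat the simulation independently until $\|\nabla F(p)\|\le\eta$ is observed. This takes at most $4(T+1)$ queries to $F$ in expectation, and one more query normalizes $F(0)=0$. Since $F$ was arbitrary, ${\cal Q}_{r-1}(\eta)\le4(T+1)+1$. \hfill$\Box$

\begin{theorem}\label{lower}
For $D,\Delta_0,\epsilon>0$, put
$$
T_*=\min\big\{(D/\epsilon)^{2-4/(r+3)},\ \Delta_0/\epsilon^2\big\},
$$
and let $T_*$ exceed a constant depending only on $r$. Suppose that a randomized algorithm makes at most $T$ queries and, on every problem in ${\cal P}_r(D,\Delta_0)$, returns an $\epsilon$-KKT point or an $\epsilon$-stationary point with probability at least $1/2$.
\begin{itemize}
\item[{\rm(i)}] If $r\ge8$, then $T\ge c_rT_*$, where $c_r>0$ depends only on $r$.
\item[{\rm(ii)}] If $r\ge7$, then $T\ge T_*/{\rm polylog}(T_*)$.
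\end{itemize}
Algorithm \ref{alg} solves the class with ${\cal O}(T_*)$ queries. Hence its deterministic and randomized complexities are both $\Theta(T_*)$ for every fixed $r\ge8$.
\end{theorem}
{\bf Proof}. Put $\eta=k^{-(r+1)/2}$ and $a=3\Lambda\epsilon/\eta$. Replace $g$ in \eqref{inst} by $a^2g(\cdot/a)$. This multiplies distances and residuals by $a$, and gaps by $a^2$. By Lemma \ref{member}, the new problem belongs to
$$
{\cal P}_r\big(3\Lambda C_r\,\epsilon k^{(r+3)/2},\ 9\Lambda^2\epsilon^2k^{r+1}\big).
$$
This class lies in ${\cal P}_r(D,\Delta_0)$ whenever $k^{r+1}\le c'T_*$, for a suitable $c'>0$ depending only on $r$. Take the largest such integer $k$. For large $T_*$ we have $k^{r+1}=\Theta(T_*)$, and $\eta<1/(2R)$ because $R={\cal O}(k)$.

By \eqref{three}, a successful output $x$ satisfies $\|\nabla\Phi(x/a)\|\le3\epsilon/a=\eta/\Lambda$. So Proposition \ref{reduce} applies. Since $\eta^{-2}=k^{r+1}$, Lemma \ref{known} with $\nu=r-1$ gives (i) and (ii). The upper bound is Theorem \ref{main} with $z^0=0$, $y^0=0=y_*(0)$ and $\sigma=\sqrt2$. \hfill$\Box$

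\section{Some Concluding Remarks}
The nonconvexity of \eqref{P} is confined to $r$ coordinates of the multiplier. Searching these coordinates lowers the complexity of \cite{DWZ} to ${\cal O}(\epsilon^{-2+4/(r+3)})$ whenever the merit function has a minimizer, however many variables the problem has. For $r\ge8$ no first-order method has a better order.

Two questions remain open. For $r\le6$ the upper bound holds, but we do not claim that it is optimal. For $r=0$ the problem is convex, and regularization gives a smaller exponent \cite{Nes}. We have also not optimized the factor $\kappa^5$, and the best joint dependence on $\kappa$, $r$ and $\epsilon$ is not determined here.

\end{document}
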